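# What Hybrid Hamiltonian Learning Learns from a Partial Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid quantum-classical algorithm of Wang, Li and Wang fits a Hamiltonian to thermal expectation values. It can be run with only the $k$ lowest eigenvectors of each trial Hamiltonian. We determine what it then returns on $n$ qubits, taking these eigenvectors to be exact and the untrained basis vectors to be random. For translation-invariant lattice models and $k=2^{o(n)}$, the ground energy per qubit of the output tends to $-\ln 2/\beta$, whatever the nonzero target. We characterize the limiting output for every exponential growth rate of $k$, and show that it jumps to the target when $\ln k$ crosses the thermal entropy $S$. For chains at every temperature, and in every dimension at high temperature, we resolve this jump. Unless the dynamics is periodic, $k=e^{S+x}/\sqrt{2\pi V}$ eigenvectors, where $V$ is the heat capacity, return the target multiplied by $1-1/x$, down to an explicit floor. The proof rests on a local limit theorem for the energy of noncommuting lattice Hamiltonians.

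## I. Introduction

The coefficients of a Hamiltonian $H(\mu)=\sum_{\ell=1}^m\mu_\ell E_\ell$ are determined by the thermal expectation values $e_\ell$ of its terms. They minimize the convex function
$$L(\nu)=\ln\operatorname{Tr}e^{-\beta H(\nu)}+\beta\,\nu\cdot e,$$
and Anshu, Arunachalam, Kuwahara and Soleimanifar showed that this gives a sample-efficient learner [2]. Wang, Li and Wang [1] turned it into a hybrid quantum-classical Hamiltonian learning algorithm (HQHL). At each step a weighted variational eigensolver, in the style of [3], diagonalizes the trial Hamiltonian. The gradient of $L$ is then evaluated in the resulting basis.

To shorten the circuits, Sec. IV C of [1] trains only the $k$ lowest eigenvectors. With $k\le6$, it recovers Ising chains of up to seven qubits to precision $0.05$, and it suggests that the shortcut may work for larger systems. This raises a question: *which Hamiltonian does the shortcut converge to, and how large must $k$ be for it to be the right one?*

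We know of no earlier answer. The error bound in [1, Proposition 3] needs accurate eigenvalues on almost all of the Gibbs weight. Polynomial-time learners [4, 5] use other methods and do not truncate a spectrum. In learning from a few eigenstates [6, 7], the eigenstates are the data. Here the data are thermal, and it is the model that is truncated.

Our contributions are as follows.

1. We identify the convex function that the shortcut minimizes.
2. We show that with few eigenvectors the energy scale of the output is set by $n\ln2/\beta$. All the Ising targets tested in [1] happen to have ground energy within $13\%$ of $-n\ln2/\beta$.
3. For lattice models in any dimension and at any temperature, we characterize the limiting output for every growth rate of $k$.
4. We locate the transition to correct learning within a factor $1+o(1)$ in $k$. Under clustering and aperiodicity, a small fixed relative error $\epsilon$ is reached at
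$$k=(1+o(1))\,\frac{e^{S+1/\epsilon}}{\sqrt{2\pi V}}.$$

The last result requires counting eigenvalues in energy windows of constant width. For independent variables this is the setting of Bahadur and Rao [8], and the factor $1/\sqrt n$ is familiar from lossless compression [9]. For classical Gibbs fields, Dobrushin and Tirozzi derived local limit theorems from central ones [10], and we follow their plan. The quantum Berry–Esseen bound of Brandão and Cramer [11] is too coarse for such windows, so we prove the required estimate.

**Organization.** Section II sets up the problem. Section III states the results, Sec. IV evaluates them for the Ising chains of [1], and Sec. V concludes. Complete proofs are in the Supplementary Material.

## II. Problem Statement

Let $E_1,\dots,E_m$ be distinct non-identity Pauli strings on $n$ qubits. Put $N=2^n$ and fix $\beta>0$. The trial Hamiltonian $H(\nu)$, $\nu\in\mathbb R^m$, has eigenvalues $\lambda_1\le\dots\le\lambda_N$, partition function $Z(\nu)$ and Gibbs state $\rho(\nu)$. The target is $\mu\neq0$, and the data $e_\ell=\operatorname{Tr}\rho(\mu)E_\ell$ are exact. We write $S$ for the entropy of $\rho(\mu)$ and $V=\beta^2\operatorname{Var}_{\rho(\mu)}H(\mu)$.

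**Definition 1 (Partial-spectrum gradient).** Fix $1\le k\le N/2$. Let $\psi_1,\dots,\psi_k$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. Let $\psi_{k+1},\dots,\psi_N$ be a Haar-random orthonormal basis of their complement, drawn afresh at each step. The gradient used by HQHL is
$$\hat g_\ell=\beta e_\ell-\beta\sum_{j=1}^N\hat p_j\langle\psi_j|E_\ell|\psi_j\rangle,\qquad \hat p_j\propto e^{-\beta\langle\psi_j|H(\nu)|\psi_j\rangle}.$$

The formula is that of [1], with a perfect eigensolver and no sampling noise. The Haar distribution is our modelling assumption. The eigensolver's loss is unchanged by rotations of the untrained vectors, and this is the only distribution with the same invariance. Proposition 6 treats other choices.

Let $\bar\lambda$ be the mean of $\lambda_{k+1},\dots,\lambda_N$, and define
$$Y_k(\nu)=\sum_{j\le k}e^{-\beta\lambda_j},\qquad Z_k(\nu)=Y_k(\nu)+(N-k)e^{-\beta\bar\lambda},\qquad L_k(\nu)=\ln Z_k(\nu)+\beta\,\nu\cdot e .$$

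**Definition 2 (Solution).** A vector $\hat\nu$ is an *$\eta$-solution* if $L_k(\hat\nu)\le\min L_k+\eta$.

**Lattice models.** In a lattice model the qubits form a torus $(\mathbb Z/R\mathbb Z)^d$, so $n=R^d$. The terms are all translates of fixed Pauli strings $P_1,\dots,P_{m_0}$, no two of which are translates of each other. The target is translation invariant and independent of $R$.

Since $L_k$ is convex (Proposition 1) and translation invariant, the site average of an $\eta$-solution is again an $\eta$-solution. For lattice models we therefore regard $\mu,\nu,\hat\nu$ as vectors in $\mathbb R^{m_0}$, and sum the data over translates. If all $m$ coefficients are trained separately, our statements concern their site averages. We assume that $e/n$ converges to some $u_*$, which always holds along a subsequence.

For a translation-invariant state $\omega$ of the infinite lattice, put $u(\omega)=(\omega(P_a))_a$. Its entropy density $s(\omega)$ is affine and upper semicontinuous. We use two standard facts [12, 13].

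- **(T1)** The pressure satisfies
$$p(\nu):=\lim n^{-1}\ln Z(\nu)=\max_\omega\,[s(\omega)-\beta\,\nu\cdot u(\omega)].$$
The maximizers, called *equilibrium states* of $\nu$, are KMS states and hence faithful. If $\xi_n\to\nu$, every local limit of $\rho(\xi_n)$ is an equilibrium state of $\nu$.
- **(T2)** Distinct vectors $\nu$ have no equilibrium state in common.

A *ground state* of $\nu$ is a minimizer of $\nu\cdot u(\omega)$. We put
$$s_*=\lim S/n=p(\mu)+\beta\,\mu\cdot u_*,\qquad t_0=\frac{\ln2-s_*}{p(\mu)-s_*}\in(0,1).$$

**Definition 3 (Regular and aperiodic targets).** The target $\mu$ is *regular* if it has a unique equilibrium state and its neighbourhood clusters uniformly. This means that for all $\nu$ near $\mu$, all $R$, and all operators $A,B$ supported on boxes $X,Y$ (products of arcs),
$$|\langle AB\rangle-\langle A\rangle\langle B\rangle|\le |X|\,|Y|\,\|A\|\,\|B\|\,\zeta(\operatorname{dist}(X,Y))\tag{1}$$
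in the state $\rho(\nu)$, where $\zeta$ is a fixed function that decays faster than every power. The target is *aperiodic* if its infinite-volume Heisenberg evolution satisfies $\alpha_\tau\ne\mathrm{id}$ for all $\tau>0$.

Every chain is regular at every $\beta$. Uniqueness is due to Araki [14]. The bound (1) is known for finite open chains with bounded finite-range interactions, without translation invariance [15, 16]. For a ring, enlarge the two arcs until both gaps are equal, and fold the ring about their midpoints. In any dimension, regularity holds above a constant temperature [12, 17]. The Ising, XY and Heisenberg chains of [1] are aperiodic (Supplementary Sec. G).

## III. Main results

### A. The effective objective function

**Proposition 1.** *The function $L_k$ is convex and attains its minimum. With probability at least $1-2mNe^{-c\sqrt N}$, where $c>0$ is universal, $\hat g$ is within $\beta(1+2\beta\|\nu\|_1)N^{-1/4}$ of a subgradient of $L_k$ in the maximum norm.*

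*Suppose that $m$ and the norms of the starting point and of some minimizer are polynomial in $n$. Then for a suitable $I=\mathrm{poly}(n)$, the average of $I$ iterates of $\nu\leftarrow\nu-I^{-1/2}\hat g$ is an $o(1)$-solution with probability tending to one.*

For lattice models, Proposition 3 supplies the bound on a minimizer. It thus remains to locate the solutions.

### B. Few eigenvectors

Let $\gamma$ be the largest number such that $\gamma e$ is the vector of expectation values of some $n$-qubit state $\sigma$. Then $1<\gamma<\infty$. The next statement needs neither locality nor a limit.

**Proposition 2.** *Put $\Delta=\ln k+\gamma(\ln2+\eta)$. Every $\eta$-solution satisfies*
$$n\ln2-\Delta\;\le\;-\beta\operatorname{Tr}\sigma H(\hat\nu)\;\le\;-\beta\lambda_1(\hat\nu)\;\le\;n\ln2+\frac{\Delta}{\gamma-1}.$$

For example, take $H(\mu)=h\sum_vX_v$ with $h>0$. Then $\gamma=\coth\beta h$, and the mean learned field is $\ln2/\beta+O(\ln(2k)/n)$ for bounded $\eta$. The leading term does not depend on $h$.

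**Remark 1.** The model state mixes a cold state on the trained subspace with an almost maximally mixed state. To reproduce thermal data it needs both parts, so their weights $Y_k$ and $N$ must be comparable. The optimizer therefore moves to a first-order transition that the truncation itself has created.

### C. Exponentially many eigenvectors

**Proposition 3.** *Consider a lattice model with $n^{-1}\ln k\to r$. Every sequence $\hat\nu$ of $o(n)$-solutions is bounded, and the following hold.*

*(a) If $r>s_*$, then $\hat\nu\to\mu$.*

*(b) If $r=s_*$, all limit points lie on the segment $\{t\mu:t_0\le t\le1\}$.*

*(c) If $r<s_*$, let $\gamma_r$ be the largest number for which some state $\omega_r$ has $u(\omega_r)=\gamma_ru_*$ and $s(\omega_r)\ge r$. If $\omega_r$ is an equilibrium state of some $\xi$, then*
$$\hat\nu\to\frac{\ln2-r}{p(\xi)-r}\,\xi .$$
*Otherwise, and always when $r=0$, every limit point has $\omega_r$ as a ground state and has ground energy density $-(\ln2-r)/\beta$.*

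*(d) The target $\mu$ is a limit point for at most one value of $r<s_*$.*

*Sketch of Proof.* The limit of $n^{-1}\ln Y_k$ obeys the variational principle (T1) with the entropy capped at $r$. Convex duality then identifies the minimizers of $\lim L_k/n$. ∎

In case (b) the limiting objective is constant along a segment. To find the solution on that segment, we need $L_k$ to additive error $o(1)$.

### D. A local limit theorem for the energy

**Proposition 4.** *Let $\mu$ be regular, and suppose that $\alpha_\tau\neq\mathrm{id}$ for $0<\tau\le T$. Let $\xi_n\to\mu$, and measure $H=H(\xi_n)$ in the state $\rho(\xi_n)$. Then $\operatorname{Var}(H)/n$ has a positive limit that depends only on $\mu$. For large $n$,*
$$|\langle e^{i\tau H}\rangle|\le\frac{C}{n\tau^2}\qquad(0<|\tau|\le T),\tag{2}$$
*and every unit interval has probability $O(n^{-1/2})$, uniformly in its position. For every fixed bounded interval $\mathcal I$,*
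$$\limsup_{n\to\infty}\Big|\sqrt{2\pi\operatorname{Var}H}\;\Pr\big[H-\langle H\rangle\in\mathcal I\big]-|\mathcal I|\Big|\le\frac{2\pi}T.\tag{3}$$

Some $T>0$ always qualifies, because the periods of $\alpha$ form a proper closed subgroup of $\mathbb R$. For an aperiodic target every $T$ qualifies, and the left side of (3) is zero.

*Sketch of Proof.* The KMS identity at inverse temperature $\beta-i\tau$ gives quasi-local operators whose trace against $\rho e^{i\tau H}$ vanishes, but whose thermal mean is of order $\tau$. Their spatial averages concentrate, which forces (2). This bound is the dominating function needed to pass from a central limit theorem to (3). ∎

### E. The critical window

Define
$$x_n=\ln k-S+\tfrac12\ln(2\pi V),\qquad t(x)=\begin{cases}t_0,&x\le 1/(1-t_0),\\ 1-1/x,&x>1/(1-t_0).\end{cases}$$

**Proposition 5.** *Let $\mu$ be regular, let $\ln k=S+o(n)$, and let $\hat\nu$ be a sequence of $o(1)$-solutions. Then $\hat\nu\to\mu$ if and only if $x_n\to+\infty$. If $\mu$ is also aperiodic, then*
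$$\hat\nu-t(x_n)\,\mu\to0 .$$

*Sketch of Proof.* For $t_0<t<1$ and bounded $x_n$, Proposition 4 gives
$$L_k(t\mu)=\ln k-tx_n-\ln(1-t)+o(1)$$
in the aperiodic case. Moving off the ray through $\mu$ adds a relative entropy, which is nonnegative. It remains to minimize over $t$. ∎

**Remark 2.** For bounded $x_n$, the trained eigenvectors carry asymptotically half of the target's Gibbs weight. Changing that fraction takes a change of order $\sqrt n$ in $\ln k$. The learned Hamiltonian passes from $t_0\mu$ to nearly $\mu$ while $\ln k$ changes by a constant.

### F. Other treatments of the untrained vectors

**Proposition 6.** *Consider a lattice model with $n^{-1}\ln k\to r$.*

*(a) Suppose that the untrained vectors are discarded, so that $Y_k$ replaces $Z_k$ in $L_k$. Then $o(n)$-solutions tend to $0$ if $r<s_*$, and to $\mu$ if $r>s_*$. Proposition 5 holds with $t_0$ replaced by $0$.*

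*(b) Suppose that $r>s_*$, and that $\hat g$ vanishes at $\hat\nu$ for some choice of the untrained vectors. Then $\hat\nu\to\mu$.*

No lower bound on $k$ can hold for all choices of the untrained vectors, since they could be exact eigenvectors.

## IV. Numerical Results

We evaluate Proposition 3 for $H=J\sum_vZ_vZ_{v+1}+h\sum_vX_v$ at $\beta=1$. The values come from closed formulas, without circuit simulation, and no proof uses them. The ground energy density $-a$ and the pressure are [18]
$$a(J,h)=\int_0^{2\pi}|h+Je^{iq}|\,\frac{dq}{2\pi},\qquad p(J,h)=\int_0^{2\pi}\ln\big(2\cosh|h+Je^{iq}|\big)\,\frac{dq}{2\pi}.$$
For $k=2^{o(n)}$, the output tends to the point $\nu$ at which $a(\nu)=\ln2$ and $\nabla a(\nu)$ is a positive multiple of $\nabla p(\mu)$. This point is unique because $a$ is a strictly convex norm.

| Target $(J,h)$ | $a(J,h)$ | Limiting output | Largest error |
|---|---|---|---|
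| $(0.1981,\ 0.7544)$, from [1] | 0.77 | $(0.28,\ 0.66)$ | 0.09 |
| $(0.5296,\ 0.4996)$, from [1] | 0.66 | $(0.55,\ 0.54)$ | 0.04 |
| $(-0.6916,\ 0.4801)$, from [1] | 0.78 | $(-0.58,\ 0.50)$ | 0.11 |
| First target, halved | 0.38 | $(0.30,\ 0.66)$ | 0.28 |
| First target, doubled | 1.53 | $(0.23,\ 0.67)$ | 0.83 |

All three targets of [1] have $a$ close to $\ln2\approx0.69$, so their limiting errors are modest. Rescaling a target barely moves the output. This suggests an explanation for the precision observed in [1], although an asymptotic statement cannot establish it for seven qubits.

For the first target, $s_*\approx0.47$ and $t_0\approx0.45$. The transition to correct learning lies near $k=2^{0.67n}$.

## V. Conclusion

We have determined the output of partial-spectrum Hamiltonian learning for large lattice systems. With subexponentially many eigenvectors, its energy scale is fixed by the dimension of the Hilbert space. For regular targets, correct learning sets in when $k\sqrt n\,e^{-S}\to\infty$, apart from at most one accidental lower growth rate. For aperiodic targets, a small relative error decreases only as $1/x_n$ across the transition.

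These statements concern the idealized eigensolver of Definition 1 and its variants in Proposition 6. A structured ansatz might make the untrained vectors useful, and we have not analyzed that possibility. The shape of the window for periodic dynamics, or at a thermal phase transition, also remains open.

---

# Supplementary Material

We absorb $\beta$ into the coefficients and take $\beta=1$ throughout. Since $H(\nu)$ is traceless, $\bar\lambda\ge0$, and Jensen's inequality gives $Z_k\ge N$. Hence
$$\max\{Y_k,N\}\le Z_k\le Y_k+N.\tag{S1}$$

## A. Proof for Proposition 1

Put $\lambda'=(\lambda_1,\dots,\lambda_k,\bar\lambda,\dots,\bar\lambda)$. Let $\mathcal F_k$ be the set of states whose $N-k$ smallest eigenvalues are equal. If $\varrho\in\mathcal F_k$ has decreasing eigenvalues $q_j$, then
$$\operatorname{Tr}\varrho H(\nu)\ge\sum_j q_j\lambda_j=\sum_jq_j\lambda_j'.$$
The classical Gibbs variational principle now gives
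$$\ln Z_k(\nu)=\max_{\varrho\in\mathcal F_k}\,[S(\varrho)-\operatorname{Tr}\varrho H(\nu)].\tag{S2}$$
The maximum is attained by the state $\varrho_\nu$ with weights $p'_j\propto e^{-\lambda_j'}$ on the vectors $\psi_j$. So $L_k$ is convex, with subgradient $(e_\ell-\operatorname{Tr}\varrho_\nu E_\ell)_\ell$.

Since $\rho(\mu)$ has full rank, $(1+\delta)\rho(\mu)-\delta\,\mathbb 1/N$ is a state for small $\delta>0$. Thus $\gamma>1$. Also $\gamma<\infty$, because $\mu\cdot e<0$ implies $e\ne0$. From $\gamma\,\nu\cdot e\ge\lambda_1(\nu)$ we get $L_k(\nu)\ge-(1-1/\gamma)\lambda_1(\nu)$. As $\lambda_1(\nu)<0$ for $\nu\neq0$, the function $L_k$ is coercive and attains its minimum.

Each $\psi_j$ with $j>k$ is uniform on the unit sphere of a space of dimension at least $N/2$. By Lévy's lemma and a union bound, with the stated probability every $\langle\psi_j|E_\ell|\psi_j\rangle$ is within $N^{-1/4}$ of its mean. The diagonal energies are then within $\|\nu\|_1N^{-1/4}$ of $\lambda'$, so $\|\hat p-p'\|_1\le2\|\nu\|_1N^{-1/4}$. This gives the bound on $\hat g$.

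Finally, let $\nu^*$ be a minimizer and let $\nu^{(i)}$ be the iterates. Expanding $\|\nu^{(i+1)}-\nu^*\|_2^2$ and summing gives
$$\frac1I\sum_{i=1}^I\hat g^{(i)}\cdot(\nu^{(i)}-\nu^*)\le\frac{\|\nu^{(1)}-\nu^*\|_2^2+4m}{2\sqrt I}.$$
The iterates have polynomial norm. With probability tending to one, replacing every $\hat g^{(i)}$ by its subgradient changes the left side by at most $\mathrm{poly}(n)N^{-1/4}$. By convexity, the new left side bounds the excess of $L_k$ at the average iterate. ∎

## B. Proof for Proposition 2

The point $\gamma e$ lies on the boundary of the convex set of expectation vectors. A supporting hyperplane gives $\nu\neq0$ with $\gamma\,\nu\cdot e=\lambda_1(\nu)$. Scale $\nu$ so that $\lambda_1(\nu)=-\ln(N/k)$. Then $Z_k(\nu)\le2N$ by (S1), and so
$$\min L_k\le\ln(2N)-\gamma^{-1}\ln(N/k).$$

Put $a=-\lambda_1(\hat\nu)$ and $b=-\operatorname{Tr}\sigma H(\hat\nu)=-\gamma\,\hat\nu\cdot e$, so that $b\le a$. By (S1),
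$$L_k(\hat\nu)\ge\max\{a,\ln N\}-b/\gamma .$$
Comparing the two bounds and multiplying by $\gamma$ gives
$$\gamma\,(a-\ln N)_+-(b-\ln N)\le\Delta .$$
This implies both $b\ge\ln N-\Delta$ and $(\gamma-1)(a-\ln N)_+\le\Delta$. ∎

## C. Proof for Proposition 3

Define
$$y_r(\nu)=\max_\omega\,[\min\{s(\omega),r\}-\nu\cdot u(\omega)].\tag{S3}$$
By Sion's minimax theorem,
$$y_r(\nu)=\min_{0\le t\le1}\Big\{(1-t)r+\max_\omega\,[t\,s(\omega)-\nu\cdot u(\omega)]\Big\}.\tag{S4}$$
The expression in braces is continuous in $t$. For $t>0$ it equals $(1-t)r+t\,p(\nu/t)$. The saddle-point conditions give the following criterion.

**(M)** A state $\omega$ attains the maximum in (S3) if and only if there is $t\in[0,1]$ such that:

- $\omega$ is an equilibrium state of $\nu/t$ if $t>0$, and a ground state of $\nu$ if $t=0$;
- $t=1$ if $s(\omega)<r$, and $t=0$ if $s(\omega)>r$.

**Lemma S1.** *If $n^{-1}\ln k\to r$, then $n^{-1}\ln Y_k(\nu)\to y_r(\nu)$.*

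*Proof.* Hölder's inequality gives $Y_k(\nu)\le k^{1-t}Z(\nu/t)^t$ for $0<t\le1$. With (S4), this proves the upper bound.

For the lower bound, fix $\omega$. Tile the torus by cubes of side $w$, leaving $o(n)$ sites, which we put in the state $|0\rangle$. On each cube use an eigenbasis of the marginal of $\omega$. Take all product vectors of one empirical type, chosen to converge to the spectrum of that marginal. The marginal has entropy at least $w^ds(\omega)$, so there are at least $e^{n(s(\omega)-o(1))}$ such orthonormal vectors. Each has mean energy $n(\nu\cdot u(\omega)+O(1/w)+o(1))$.

For any family of at most $k$ orthonormal vectors $\varphi_j$, the inequalities of Jensen and Ky Fan give
$$\sum_je^{-\langle\varphi_j|H|\varphi_j\rangle}\le\sum_j\langle\varphi_j|e^{-H}|\varphi_j\rangle\le Y_k .$$
Apply this to as many of the product vectors as allowed. Then let $n\to\infty$, followed by $w\to\infty$. ∎

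By the lemma and (S1), $L_k/n$ converges pointwise to
$$\mathcal L(\nu)=\max\{y_r(\nu),\ln2\}+\nu\cdot u_* .$$
Convexity makes the convergence locally uniform. We will see that the minimizers of $\mathcal L$ form a nonempty compact set. Convexity then also implies that $o(n)$-solutions are bounded and accumulate only in that set.

**Preliminaries.** Let $K$ be the compact convex set of all $u(\omega)$. An equilibrium state of $\xi$ is never a ground state of a vector $\nu\ne0$. Otherwise it would also be an equilibrium state of $\xi+\nu$, contrary to (T2). So equilibrium states have $u(\omega)\in\operatorname{int}K$.

In particular, the tracial state gives $0\in\operatorname{int}K$. A local limit $\omega_*$ of $\rho(\mu)$ has $u(\omega_*)=u_*\in\operatorname{int}K$ and $s(\omega_*)=s_*$. Applying (T2) to $0$ and $\mu$ gives $s_*<\ln2<p(\mu)$, so $u_*\ne0$ and $0<t_0<1$. Moreover $s_*>0$, because $u_*$ is realized by a mixture that gives positive weight to the tracial state.

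**Parts (a) and (b).** Let $r\ge s_*$. Then $\mathcal L(\nu)\ge y_r(\nu)+\nu\cdot u_*\ge s_*$, with equality at $\mu$. So $\nu$ is a minimizer exactly when $y_r(\nu)\ge\ln2$ and $\omega_*$ attains the maximum in (S3).

If $r>s_*$, then (M) and (T2) force $\nu=\mu$. If $r=s_*$, they force $\nu=t\mu$ with $0\le t\le1$. In that case $y_r(t\mu)=s_*+t(p(\mu)-s_*)$, which is at least $\ln2$ exactly when $t\ge t_0$.

**Part (c).** The number $\gamma_r$ is finite and attained, by compactness and upper semicontinuity. It exceeds $1$: mix into $\omega_*$ a small amount of a state with $u=(1+\delta)u_*$. Using $\omega_r$ in (S3) gives
$$\mathcal L(\nu)\ge\frac{y_r(\nu)}{\gamma_r}+\Big(1-\frac1{\gamma_r}\Big)\ln2+\nu\cdot u_*\ge\ln2-\frac{\ln2-r}{\gamma_r}.$$
Equality holds throughout exactly when $y_r(\nu)=\ln2$ and $\omega_r$ attains the maximum in (S3). We solve these conditions in two cases.

Suppose that $\gamma_ru_*\in\partial K$, as is always so for $r=0$. Then $\omega_r$ is not an equilibrium state. By (M), the conditions say that $\omega_r$ is a ground state of $\nu$, with energy density $r-\ln2$. A rescaled supporting functional of $K$ satisfies them. The set of all solutions is compact because $0\in\operatorname{int}K$.

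Suppose instead that $\gamma_ru_*\in\operatorname{int}K$. No state with $u=\gamma_ru_*$ has entropy above $r$, or the same mixing argument would increase $\gamma_r$. The maximal entropy at given $u$ is concave on $K$, so it has a supergradient $\xi$ at this interior point. Thus $\omega_r$ is an equilibrium state of $\xi$ with entropy $r$. Since $r<\ln2$, we have $\xi\neq0$ and $p(\xi)>\ln2$. By (M) and (T2), the conditions become $\nu=t\xi$ and $r+t(p(\xi)-r)=\ln2$. They have exactly one solution, and it has $0<t<1$.

**Part (d).** If $\mu$ is a limit point, then $y_r(\mu)=\ln2$. By (S4), the function $r\mapsto y_r(\mu)$ is concave and nondecreasing. It equals $p(\mu)>\ln2$ at $r=s_*$, so it takes the value $\ln2$ at most once. ∎

## D. Proof for Proposition 4

Write $\rho=\rho(\xi_n)$. Subtract $\langle H\rangle$ from $H$, and put $\phi(\tau)=\langle e^{i\tau H}\rangle$. By (T1) and uniqueness, $\rho$ converges locally to the equilibrium state $\omega_*$. Constants may depend on the model and on $T$. An error is called *negligible* if it decays faster than every power of $R$, uniformly for $0<\tau\le T$.

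**Step 1: test operators.** Let $A_v$ be the Pauli operator $X$ or $Z$ at site $v$, and let $g(\theta)=e^{-\theta^2}$. For complex $z$ put
$$A_v(z)=\int g(\theta-z)\,e^{i\theta H}A_ve^{-i\theta H}\,d\theta=e^{izH}A_v(0)e^{-izH}.$$
The second equality holds for real $z$ and extends by analyticity. Since $\rho e^{i\tau H}\propto e^{i(\tau+i)H}$, every operator $B$ satisfies
$$\langle e^{i\tau H}A_v(0)B\rangle=\langle e^{i\tau H}B\,A_v(\tau+i)\rangle.\tag{S5}$$

For $0<\tau\le T$ define
$$W_v=\frac{A_v(i)-A_v(\tau+i)}{\tau},\qquad O_v=A_v(0)W_v^\dagger-W_v^\dagger A_v(\tau+i).$$
The kernels of $A_v(0)$, $A_v(\tau+i)$ and $W_v$ are all bounded by $Ce^{-\theta^2/2}$, uniformly in $\tau$. So these operators and $O_v$ are uniformly bounded. By the Lieb–Robinson bound [19], each is within $Ce^{-cw}$ of an operator supported in the cube of radius $w$ about $v$.

Using (S5) at time $\tau$ and at time $0$ gives
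$$\langle e^{i\tau H}O_v\rangle=0,\qquad \langle O_v\rangle=\tau\langle W_v^\dagger W_v\rangle=:b_\tau.\tag{S6}$$
Taking $B=W_v^\dagger O_{v'}$ gives
$$\langle e^{i\tau H}O_vO_{v'}\rangle=\big\langle e^{i\tau H}\,W_v^\dagger\,[O_{v'},A_v(\tau+i)]\big\rangle=O\big(e^{-c\operatorname{dist}(v,v')}\big).\tag{S7}$$

**Step 2: the mean is of order $\tau$.** We claim that there is $c>0$ such that, for large $n$ and each $\tau\in(0,T]$, one of the two choices of $A$ has $b_\tau\ge c\tau$.

If not, there is a subsequence with $\tau_n\to\tau\in[0,T]$ along which $\langle W_0^\dagger W_0\rangle\to0$ for both choices. By the Lieb–Robinson bound and local convergence, this limit equals $\omega_*(W^\dagger W)$, where
$$W=\int g(\theta-i)\,\alpha_\theta(A')\,d\theta,\qquad A'=\begin{cases}(A_0-\alpha_\tau(A_0))/\tau,&\tau>0,\\-i[H(\mu),A_0],&\tau=0.\end{cases}$$
Faithfulness of $\omega_*$ gives $W=0$.

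Applying the automorphisms $\alpha$ to this equation shows that the bounded continuous function $\theta\mapsto\alpha_\theta(A')$ integrates to zero against every translate of $g(\cdot-i)$. The Fourier transform of that kernel has no zeros, so $A'=0$ by Wiener's Tauberian theorem. The translates of $X_0$ and $Z_0$ generate the algebra. Hence $\alpha_\tau=\mathrm{id}$ if $\tau>0$, and the whole dynamics is trivial if $\tau=0$. Both contradict the hypothesis.

**Step 3: proof of (2).** Let $F$ and $F'$ be the averages of $O_v-b_\tau$ over the slabs $0\le v_1<R/4$ and $R/2\le v_1<3R/4$. By (S6) and (S7),
$$\langle e^{i\tau H}FF'\rangle=b_\tau^2\,\phi(\tau)+\text{negligible}.$$

Truncate $O_v$ and $O_{v'}$ at a third of their distance and apply (1). This shows that their covariances are uniformly summable in $v'$. Hence $\langle F^\dagger F\rangle$ and $\langle F'^\dagger F'\rangle$ are $O(1/n)$.

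Up to negligible errors, $F$ and $F'$ are supported on slabs at distance at least $R/20$. The Cauchy–Schwarz inequality and (1) therefore give
$$|\langle e^{i\tau H}FF'\rangle|^2\le\langle(FF')^\dagger FF'\rangle=\langle F^\dagger F\rangle\langle F'^\dagger F'\rangle+\text{negligible}=O(n^{-2}).$$
With Step 2 this proves (2) for $\tau>0$. Negative $\tau$ follows by conjugation.

**Step 4: the variance.** By (1) and dominated convergence, $\operatorname{Var}(H)/n$ converges to the sum of the covariances of the local energy terms in $\omega_*$. This limit does not depend on the sequence $\xi_n$. At $\tau^2=2C/n$, the bound (2) gives
$$1-\tfrac12\tau^2\operatorname{Var}H\le|\phi(\tau)|\le\tfrac12 .$$
So $\operatorname{Var}H\ge n/(2C)$, and the limit is positive.

**Step 5: the central limit theorem.** We use the standard blocking argument. Choose a grid of cubes $Q$ of side $\lfloor R^{1/4}\rfloor$, separated by at least $R^{1/8}$ and covering all but $o(n)$ sites. Let $H_Q$ be the centered sum of the terms inside $Q$. Put $H_0=\sum_QH_Q$ and $H_1=H-H_0$.

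The operator $H_1$ is a sum of $o(n)$ centered local terms, so $\langle H_1^2\rangle=o(n)$ by (1). Since $\rho$ commutes with $H$, Duhamel's formula gives
$$|\phi(\tau)-\langle e^{i\tau H_0}\rangle|\le|\tau|\,\|\rho H_1\|_1\le|\tau|\,\langle H_1^2\rangle^{1/2}.$$
This is $o(1)$ for $\tau=O(n^{-1/2})$.

Now split off the slabs of the grid one at a time, then the rows of each slab, and so on. Each of these at most $n$ splits separates two boxes at distance at least $R^{1/8}$. By (1),
$$\langle e^{i\tau H_0}\rangle=\prod_Q\langle e^{i\tau H_Q}\rangle+o(1).$$
Also $\sum_Q\langle H_Q^2\rangle=\operatorname{Var}H+o(n)$ and $\|H_Q\|=O(n^{1/4})$. Lindeberg's theorem yields $\phi(\theta/\sqrt{\operatorname{Var}H})\to e^{-\theta^2/2}$ for each real $\theta$.

**Step 6: Fourier inversion.** Let $f$ be continuous and integrable, and suppose that $\hat f(\tau)=\int f(y)e^{-i\tau y}dy$ is supported in $[-T,T]$. Then
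$$\sqrt{2\pi\operatorname{Var}H}\,\langle f(H)\rangle=\frac1{\sqrt{2\pi}}\int(\hat f\phi)\Big(\frac{\theta}{\sqrt{\operatorname{Var}H}}\Big)d\theta\;\longrightarrow\;\int f .$$
The limit follows from Step 5, because (2) bounds the integrand by $C\min\{1,\theta^{-2}\}$.

For every bounded interval $\mathcal I$, the Beurling–Selberg construction [20] provides such functions with $f_-\le1_{\mathcal I}\le f_+$ and $\int f_\pm=|\mathcal I|\pm2\pi/T$. This proves (3). Translating $f_+$ leaves $|\hat f_+|$ unchanged, which gives the uniform bound on unit intervals. ∎

## E. Proof for Proposition 5

By Proposition 4, $V=\Theta(n)$. The hypothesis on $k$ therefore says that $x_n=o(n)$.

**Lemma S2.** *Let $\nu_n\to t\mu$ with $0<t\le1$. There are $t_n\to t$, $D_n\ge0$ and $G_n>0$ such that*
$$\ln Y_k(\nu_n)+\nu_n\cdot e=\ln k+\ln G_n+t_n(D_n-x_n),\tag{S8}$$
*and the following hold.*

1. *$\liminf G_n>0$. If $t<1$ then $G_n$ is bounded, and if $t=1$ then $G_n\to\infty$.*
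2. *If $\mu$ is aperiodic and $t<1$, then $G_n\to1/(1-t)$.*
3. *If $\nu_n=t\mu$ for all $n$, then $D_n\le o(1)\,|x_n|$.*

*Proof.* Let $\omega$ be an equilibrium state of $b\mu$, where $b>0$ and $b\ne1$. By (T1) and (T2),
$$s_*-\mu\cdot u_*>s(\omega)-\mu\cdot u(\omega),\qquad s(\omega)-b\,\mu\cdot u(\omega)>s_*-b\,\mu\cdot u_* .$$
Multiplying the first inequality by $b$ and adding the second gives $(b-1)(s_*-s(\omega))>0$. So the limit points of $n^{-1}S(\rho(b\nu_n/t))$ lie below $s_*$ when $b>1$, and above $s_*$ when $b<1$. By the intermediate value theorem, there are $t_n\to t$ such that $\xi_n=\nu_n/t_n$ satisfies
$$S(\rho(\xi_n))=S+x_n=\ln k+\tfrac12\ln(2\pi V).\tag{S9}$$
Note that $\xi_n\to\mu$.

Let $M_n=\operatorname{Tr}\rho(\xi_n)H(\xi_n)$ and $\varepsilon_j=\lambda_j(\xi_n)-M_n$. Put
$$G_n=\frac1k\sum_{j\le k}e^{-t_n\varepsilon_j},\qquad D_n=D(\rho(\mu)\,\|\,\rho(\xi_n))=\xi_n\cdot e-M_n+x_n ,$$
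where $D(\cdot\|\cdot)$ is the relative entropy. Then (S8) is an identity.

By (S9), the measure $\kappa_n=k^{-1}\sum_{j=1}^Ne^{-\varepsilon_j}\delta_{\varepsilon_j}$ is $\sqrt{2\pi V}$ times the law of the centered energy in $\rho(\xi_n)$. The variance of that law is $(1+o(1))V$. Proposition 4 gives three facts:

- every unit interval has $\kappa_n$-mass at most $C$;
- every fixed interval of length $\ell_0=2+2\pi/T$ eventually has mass at least $1$;
- if $\mu$ is aperiodic, $\kappa_n$ converges to Lebesgue measure on bounded intervals.

Counting eigenvalues gives
$$\int_{\varepsilon<\varepsilon_k}e^{\varepsilon}\,d\kappa_n<1\le\int_{\varepsilon\le\varepsilon_k}e^{\varepsilon}\,d\kappa_n .$$
The right inequality bounds $\varepsilon_k$ from below. The left one eventually gives $\varepsilon_k\le\ell_0$. In the aperiodic case, the two together give $\varepsilon_k\to0$.

Likewise,
$$\int_{\varepsilon<\varepsilon_k}e^{(1-t_n)\varepsilon}\,d\kappa_n\le G_n\le\int_{\varepsilon\le\varepsilon_k}e^{(1-t_n)\varepsilon}\,d\kappa_n .$$
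One fixed interval of length $\ell_0$ below $\liminf\varepsilon_k$ shows that $\liminf G_n>0$. If $t=1$, arbitrarily many disjoint such intervals each contribute at least $1-o(1)$, so $G_n\to\infty$. If $t<1$, the bound on unit intervals makes the left tail uniformly summable, so $G_n$ is bounded. In the aperiodic case it then converges to $\int_{-\infty}^0e^{(1-t)\varepsilon}d\varepsilon=1/(1-t)$. This proves claims 1 and 2.

For claim 3, write $\xi_n=b_n\mu$ with $b_n\to1$. The relative entropy in the other order gives
$$0\le D(\rho(\xi_n)\,\|\,\rho(\mu))=M_n/b_n-\mu\cdot e-x_n .$$
Hence $D_n=b_n(\mu\cdot e-M_n/b_n)+x_n\le(1-b_n)x_n$. ∎

We now prove the proposition. By Proposition 3(b), every subsequence has a further subsequence along which $x_n\to x\in[-\infty,\infty]$ and $\hat\nu\to t\mu$, with $t_0\le t\le1$.

Fix $t'\in(t_0,1)$. Since $y_{s_*}(t'\mu)>\ln2$, Lemma S1 and (S1) give $Z_k(t'\mu)=(1+o(1))Y_k(t'\mu)$. Also $Z_k(\hat\nu)\ge Y_k(\hat\nu)$ and $L_k(\hat\nu)\le L_k(t'\mu)+o(1)$. Applying Lemma S2 to $\hat\nu$ and to $t'\mu$ yields
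$$\ln G_n-(t+o(1))\,x_n\le\ln G_n'-(t'+o(1))\,x_n+o(1).\tag{S10}$$
Here $\ln G_n$ is bounded below and $\ln G_n'$ is bounded. There are three cases.

- If $x=+\infty$, then $t\ge t'$ for every admissible $t'$. So $t=1$.
- If $x=-\infty$, then $t\le t'$ for every admissible $t'$. So $t=t_0<1$.
- If $x$ is finite, then $G_n$ is bounded. So $t<1$.

This proves that $\hat\nu\to\mu$ if and only if $x_n\to+\infty$.

Suppose finally that $\mu$ is aperiodic and $x$ is finite. Then (S10) gives $f_x(t)\le f_x(t')$, where $f_x(t)=-\ln(1-t)-tx$. So $t$ minimizes $f_x$ on $[t_0,1)$. This function is strictly convex, with derivative $1/(1-t)-x$, and therefore $t=t(x)$. The function $t(\cdot)$ extends continuously to $[-\infty,\infty]$, which completes the proof. ∎

## F. Proof for Proposition 6

**Part (a).** Formula (S2) holds for $Y_k$ with the maximum taken over states of rank at most $k$. So the new objective is convex, and it is coercive by the bound in Sec. A.

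Its limit per site is $y_r(\nu)+\nu\cdot u_*\ge\min\{s_*,r\}$. Equality holds exactly when $\omega_*$ attains the maximum in (S3). By (M), the minimizers form the set $\{0\}$ if $r<s_*$, the segment from $0$ to $\mu$ if $r=s_*$, and $\{\mu\}$ if $r>s_*$.

In the critical window, the argument of Sec. E applies with $t_0=0$ to every limit point $t\mu$ with $t>0$. It remains to exclude $\hat\nu\to0$ in two situations: when $x=+\infty$, and when $\mu$ is aperiodic and $1<x<\infty$.

Choose $0<t'<1-1/x$. The midpoint of $\hat\nu$ and $t'\mu$ tends to $t'\mu/2$. By convexity, its objective value exceeds that of $t'\mu$ by at most $o(1)$. So (S10) holds with $t=t'/2$. This is impossible if $x=+\infty$. For finite $x$, it contradicts the strict decrease of $f_x$ on $(0,1-1/x)$.

**Part (b).** The state $\hat\varrho=\sum_j\hat p_j|\psi_j\rangle\langle\psi_j|$ reproduces the data, so $S(\hat\varrho)\le S$ by the maximum entropy principle. Jensen's inequality on the untrained vectors gives
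$$L_k(\hat\nu)\le\ln\sum_je^{-\langle\psi_j|H(\hat\nu)|\psi_j\rangle}+\hat\nu\cdot e=S(\hat\varrho)\le S .$$
By Sec. C, $\min L_k=S+o(n)$. So $\hat\nu$ is an $o(n)$-solution, and Proposition 3(a) applies. ∎

## G. Aperiodicity of the Ising, XY and Heisenberg chains

For the XY and Heisenberg chains with coupling $J\ne0$, the fully polarized state is stationary. A single flipped spin has dispersion $4J\cos q+\text{const}$. Its return amplitude has modulus
$$\Big|\int_0^{2\pi}e^{-4iJ\tau\cos q}\,\frac{dq}{2\pi}\Big|<1\qquad(\tau>0),$$
so $\alpha_\tau\neq\mathrm{id}$.

For the Ising chain with $Jh\ne0$, the Jordan–Wigner transformation writes $X_v$ as a product of two Majorana operators, which evolve linearly [18]. If $\alpha_\tau(X_v)=X_v$ for all $v$, the one-particle propagator preserves the span of each such pair. Its Fourier symbol is then independent of $q$. But the symbol has eigenvalues $\exp(\pm2i\tau|h+Je^{iq}|)$, which vary with $q$ for every $\tau>0$. ∎
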